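\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lcb}{\mathrm{LCB}}
\newcommand{\preg}{\mathsf{preg}}

\begin{document}
\title{Elementary Regret Analysis for Bandit-Based Lossy Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A backward-adaptive lossy compressor can select its codebook distribution by a multi-armed bandit algorithm. Weinberger and Zamir bounded the regret of such a scheme, both for a finite set of distributions and for a continuum of them. We give short, self-contained proofs of both theorems. The inequality $\log(1+z)\le\sqrt z$ shows that the code length is sub-Gaussian, and replaces Orlicz norms and Bernstein's inequality. The inequality $\log(1+z)\le z$ shows that the mean code length is Lipschitz, and replaces an analysis based on an integral representation. The constants are explicit, and one more line reduces the dependence on the minimal match probability from polynomial to logarithmic.
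\end{abstract}

\section{Introduction}

\subsection{Learning a Codebook from Code Lengths}

In sequential lossy compression the decoder never sees the source, and so it learns the quality of a codebook distribution by trying it. Zamir and Rose \cite{ZR24} pointed out the resulting exploration-exploitation trade-off, in connection with their natural type selection scheme \cite{ZR01}. Weinberger and Zamir \cite{WZ} formulated it as a \emph{multi-armed bandit} (MAB) problem \cite{BC,Sli,LS}, whose arms are reconstruction distributions and whose costs are code lengths. They obtained two regret theorems for a \emph{lower confidence bound} (LCB) algorithm. The technical work in both stems from the cost, which is the logarithm of a mixture of geometric random variables. It is unbounded, and its mean has no convenient closed form. Our purpose is to show that both issues can be settled in a few lines.

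\subsection{The Online Learning Framework}

We use the model of \cite{WZ}. The source samples $X_t\in\mathcal X$ are independent and identically distributed (IID), with an unknown law $P_X$. Given a distortion measure $\rho$ and a level $d$, we call $y\in\mathcal Y$ a \emph{$d$-match} of $x$ if $\rho(x,y)\le d$, and assume that every $x$ has one. At round $t$, the two terminals use their common past to select a distribution $Q_t$ on $\mathcal Y$. From shared randomness they draw a fresh infinite codebook, with IID codewords of law $Q_t$. The encoder sends the index $J_t$ of the first $d$-match of $X_t$, at a cost of $B_t:=\log J_t$.\footnote{Logarithms are natural. To work in bits, divide the costs, the gaps, the regret and the width $w$ of Sec. \ref{sec:finite} by $\log2$. This only changes the numerical constant $c$ below.}

When $Q$ is used and the sample is $x$, the index is geometric on $\{1,2,\ldots\}$ with parameter
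\begin{equation}
p(x,Q):=\P_{Y\sim Q}[\rho(x,Y)\le d].
\end{equation}
As in \cite{WZ}, there is a known $\eta\in(0,1)$ such that every available $Q$ satisfies
\begin{equation}
p(x,Q)\ge\eta\quad\text{for all }x\in\mathcal X.\label{eq:eta}
\end{equation}
Let $\tilde b(Q)$ be the mean cost of $Q$, averaged over the sample and the codebook. The \emph{pseudo-regret} with respect to (w.r.t.) a class $\mathcal Q$ is
\begin{equation}
\preg_T:=\E\sum_{t=1}^T\Big[\tilde b(Q_t)-\inf_{Q\in\mathcal Q}\tilde b(Q)\Big].
\end{equation}

\subsection{Contributions}

We first review the analysis of \cite{WZ}, which is, to our knowledge, the only earlier one. We then prove the finite-action theorem \cite[Th. 2]{WZ} and the Lipschitz-bandit theorem \cite[Th. 7]{WZ}, as Theorems \ref{thm:finite} and \ref{thm:lip} below, for the same LCB algorithm and with no additional assumptions. No result of \cite{WZ} and no bandit theorem is invoked. Beyond calculus, the two proofs use only the inequalities of Jensen, Markov and Cauchy--Schwarz.

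The simplification lies in the steps that are specific to compression, to wit, the confidence interval, the continuity of the mean cost, and the choice of a net. The generic devices are known, and are written out for completeness. The counting of suboptimal rounds is due to Auer, Cesa-Bianchi and Fischer \cite{ACF}, and we follow its form in \cite[Th. 2.1]{BC}. Passing from even moments to a moment generating function by symmetrization is classical, cf. \cite[Th. 2.1]{BLM}. The reduction of a continuum of actions to a fixed grid appears in \cite{Kle} and \cite[Ch. 4]{Sli}. Rounding to a geometric grid, and removing the gaps by Cauchy--Schwarz, are folklore.

\section{The Existing Analysis}\label{sec:old}

\paragraph*{Confidence intervals}
In \cite[App. A]{WZ}, the cost is shown to have an exponential tail. The tail is converted to an Orlicz norm, the variable is centered, and Bernstein's inequality is applied. That inequality has two regimes, and it yields a radius of the desired order $\eta^{-1}\sqrt{\log(1/\delta)/n}$ only when the number of samples $n$ is at least of order $\log(1/\delta)$. The regret analysis, however, uses this radius with $\delta=t^{-\alpha}$ and every $n\ge1$. We observe that the cost has a Gaussian tail. There is then a single regime, and Chernoff's method covers all $n$ and $\delta$ at once.

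\paragraph*{Continuity of the mean cost}
In \cite[App. C]{WZ}, the mean cost is expressed through an integral representation of the logarithm (see \cite{MS}) and the Laplace transform of the geometric law. The integrand is then reparametrized and differentiated.\footnote{The bound $|f'(r)|\le1$ used there fails for small $t$, since $|f'(r)|\to e^{-r}>1$ as $t\to0$. The conclusion, \cite[Prop. 5]{WZ}, is correct, and follows from \eqref{eq:deriv} below.} A net is obtained by introducing a metric on distributions and comparing it with a norm on the simplex. We differentiate a power series instead. Moreover, the regret analysis only needs a net point which is not much \emph{worse} than a given distribution, and so rounding down suffices and no metric is needed.

\paragraph*{The gap ratio}
The bounds \cite[Cor. 3 and Th. 7]{WZ} contain a factor $1/\lambda$, where $\lambda\ge1$ is the ratio of the largest gap to the smallest one. The corollary is stated for a fixed $\lambda$, and the theorem is deduced from it, so we regard $\lambda$ as a constant in both. This is necessary, as the bounds are false uniformly in $\lambda$ (Appendix \ref{app:lambda}). Indeed, balancing the two terms of \cite[Eq. (29)]{WZ} puts $\lambda$ in the numerator. Our bounds do not involve $\lambda$. They imply the stated bounds for each fixed $\lambda$, and the bounds with $\lambda$ in the numerator uniformly.

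\section{Regret of MAB-based Lossy Compression}

Let $\sigma:=1/\sqrt\eta$. We will use the inequality
\begin{equation}
\log(1+z)\le\sqrt z,\qquad z\ge0,\label{eq:sqrt}
\end{equation}
which holds because the derivative of $\log(1+v^2)$ is $2v/(1+v^2)\le1$. The mean index is at most $1/\eta$, and so Jensen's inequality and \eqref{eq:sqrt} give
\begin{equation}
0\le\tilde b(Q)\le\log(1/\eta)\le\sigma.\label{eq:mean}
\end{equation}

\subsection{Finite Action Sets}\label{sec:finite}

Here the alphabets are arbitrary, and the actions are $k$ distributions $\{Q^{(a)}\}_{a\in[k]}$ satisfying \eqref{eq:eta}, where $[k]:=\{1,\ldots,k\}$. We begin with the confidence interval.

\begin{prop}\label{prop:conf}
Let $Q$ satisfy \eqref{eq:eta}, and let $\hat b_n$ be the average of $n$ independent costs of $Q$. For all $n\ge1$ and $\delta\in(0,1)$, and for each choice of sign,
\begin{equation}
\P\left[\pm\big(\hat b_n-\tilde b(Q)\big)>2\sigma\sqrt{\frac1n\log\frac1\delta}\,\right]\le\delta.
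\end{equation}
\end{prop}
\begin{IEEEproof}[Proof outline]
By \eqref{eq:sqrt}, the \emph{square} of the cost is dominated by an exponential random variable, and so the cost is sub-Gaussian. The full proof is in Appendix \ref{app:conf}.
\end{IEEEproof}

\paragraph*{Operation of the algorithm}
Fix $\alpha>2$ and a \emph{width} $w>0$, and put $r_t(n):=w\sqrt{\alpha\log(t)/n}$. Let $\hat b_n(a)$ be the average of the first $n$ costs of action $a$. If $a$ was played $n$ times before round $t$, let
\begin{equation}
\lcb_t(a):=\hat b_n(a)-r_t(n),
\end{equation}
with $\lcb_t(a):=-\infty$ if $n=0$. At round $t$ the terminals play a minimizer of $\lcb_t$, breaking ties by a common rule. The algorithm of \cite{WZ}, with $\delta_t=t^{-\alpha}$, is the case $w=c/\eta$, where $c$ is a numerical constant that is left unspecified there.

Write $b_a:=\tilde b(Q^{(a)})$, let $a^*$ minimize $b_a$, and let $\Delta(a):=b_a-b_{a^*}$ be the \emph{gap} of $a$. If $N_T(a)$ counts the plays of $a$ in the first $T$ rounds, then $\preg_T=\sum_a\Delta(a)\E[N_T(a)]$.

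\begin{thm}\label{thm:finite}
If $w\ge2\sigma$ and $\alpha>2$, then for every $T\ge1$
\begin{equation}
\preg_T\le\sum_{a:\Delta(a)>0}\left[\frac{4\alpha w^2}{\Delta(a)}\log T+\frac{\alpha}{\alpha-2}\,\Delta(a)\right].
\end{equation}
\end{thm}
\begin{IEEEproof}
Each round uses a fresh sample and a fresh codebook. We may therefore draw in advance an IID sequence of costs for each action, and reveal its $n$th entry at the $n$th play of that action. Fix $a$ with $\Delta(a)>0$. Call round $t$ \emph{good} if
\begin{equation}
\hat b_n(a)\ge b_a-r_t(n)\quad\text{and}\quad\hat b_n(a^*)\le b_{a^*}+r_t(n)\qquad\text{for all }1\le n<t.
\end{equation}
By Prop. \ref{prop:conf} with $\delta=t^{-\alpha}$ and the union bound, the expected number of rounds that are not good is at most $\sum_{t\ge2}2t^{1-\alpha}\le2/(\alpha-2)$.

Suppose that $a$ is played in a good round $t\le T$, after $n\ge1$ earlier plays. Then
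\begin{equation}
b_a-2r_t(n)\le\lcb_t(a)\le\lcb_t(a^*)\le b_{a^*},
\end{equation}
and so $n\le4\alpha w^2\log(T)/\Delta^2(a)$. Distinct plays of $a$ have distinct values of $n$. Adding the first play and the rounds that are not good, we get
\begin{equation}
\E[N_T(a)]\le\frac{4\alpha w^2\log T}{\Delta^2(a)}+\frac{\alpha}{\alpha-2}.\label{eq:count}
\end{equation}
Multiplying by $\Delta(a)$ and summing over $a$ completes the proof.
\end{IEEEproof}

Since $1/\eta\ge\sigma$, the width $w=c/\eta$ is allowed for every $c\ge2$. Since also $\alpha\le2(\alpha-1)$, we obtain
\begin{equation}
\preg_T\le\sum_{a:\Delta(a)>0}\left[\frac{4c^2\alpha}{\eta^2\Delta(a)}\log T+\frac{2(\alpha-1)}{\alpha-2}\,\Delta(a)\right].
\end{equation}
This is exactly \cite[Th. 2]{WZ}, with an explicit $c$. A gap-independent bound follows at once.

\begin{cor}\label{cor:free}
Let $C_\alpha:=\sqrt{4\alpha+2\alpha/(\alpha-2)}$. Under the conditions of Theorem \ref{thm:finite}, for every $T\ge2$,
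\begin{equation}
\preg_T\le C_\alpha w\sqrt{kT\log T}.
\end{equation}
\end{cor}
\begin{IEEEproof}
We have $\Delta(a)\le w$ by \eqref{eq:mean}, and $1\le2\log T$. Thus \eqref{eq:count} gives $\Delta^2(a)\E[N_T(a)]\le C_\alpha^2w^2\log T$ for all $a$. By Cauchy--Schwarz,
$\preg_T^2\le\sum_a\Delta^2(a)\E[N_T(a)]\cdot\sum_a\E[N_T(a)]\le kC_\alpha^2w^2\log(T)\cdot T$.
\end{IEEEproof}

\subsection{Lipschitz Bandits: Rounding the Actions}

Now let $m:=|\mathcal Y|\ge2$ be finite, let $\eta\le1/m$, and consider the class
\begin{equation}
\mathcal P^{(\eta)}:=\{Q\colon Q(y)\ge\eta\text{ for all }y\in\mathcal Y\}.
\end{equation}
Its members satisfy \eqref{eq:eta}, since every $x$ has a $d$-match. We need only the following continuity property.

\begin{prop}\label{prop:cont}
Let $Q,Q'\in\mathcal P^{(\eta)}$ and $\epsilon\ge0$. If $Q'(y)\ge e^{-\epsilon}Q(y)$ for all $y$, then $\tilde b(Q')\le\tilde b(Q)+\epsilon$.
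\end{prop}

The proof is in Appendix \ref{app:cont}. Fix a letter $y_0\in\mathcal Y$ and an integer $L\ge1$, and define the net
\begin{equation}
\mathcal Q_L:=\left\{Q\in\mathcal P^{(\eta)}\colon Q(y)\in\{\eta^{1/L},\eta^{2/L},\ldots,\eta\}\text{ for all }y\ne y_0\right\},
\end{equation}
which has at most $L^{m-1}$ points.

\begin{lem}\label{lem:net}
For every $Q\in\mathcal P^{(\eta)}$ there is $Q'\in\mathcal Q_L$ with $\tilde b(Q')\le\tilde b(Q)+\frac1L\log\frac1\eta$.
\end{lem}
\begin{IEEEproof}
Round each $Q(y)$, $y\ne y_0$, down to the grid, and move the removed mass to $y_0$. The result $Q'$ lies in $\mathcal Q_L$, and $Q'(y)\ge\eta^{1/L}Q(y)$ for all $y$. Now apply Prop. \ref{prop:cont}.
\end{IEEEproof}

\begin{thm}\label{thm:lip}
Let $T\ge2$, $\xi:=(T/\log T)^{1/(m+1)}$ and $L:=\lfloor\xi\rfloor$. If the LCB algorithm is run on $\mathcal Q_L$ with $w\ge2\sigma$ and $\alpha>2$, then its pseudo-regret w.r.t. $\mathcal P^{(\eta)}$ satisfies
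\begin{equation}
\preg_T\le(C_\alpha+2)\,w\,\big(T^m\log T\big)^{1/(m+1)}.
\end{equation}
\end{thm}
\begin{IEEEproof}
By Corollary \ref{cor:free}, any net of $k$ actions whose best mean cost is within $\epsilon$ of the optimum over $\mathcal P^{(\eta)}$ achieves
\begin{equation}
\preg_T\le C_\alpha w\sqrt{kT\log T}+\epsilon T.\label{eq:split}
\end{equation}
Since $\xi\ge1$, we have $\xi/2\le L\le\xi$. Hence $k\le\xi^{m-1}$, and by Lemma \ref{lem:net} and \eqref{eq:mean} we may take $\epsilon=2w/\xi$. As $\log T=T/\xi^{m+1}$, the right-hand side of \eqref{eq:split} is at most $(C_\alpha+2)wT/\xi$, which is the claim.
\end{IEEEproof}

The bound of \cite[Th. 7]{WZ} is $O((\Gamma T^m\log T)^{1/(m+1)})$, where $\Gamma=M^{(m-1)/2}/(\lambda\eta^{m+1})$, $\lambda$ is the constant discussed in Sec. \ref{sec:old}, and $M\ge1$ is the largest number of $d$-matches of a source symbol. For $w=c/\eta$, Theorem \ref{thm:lip} gives this bound with $\eta^{-(m+1)}$ in place of $\Gamma$. It thus proves that theorem, and shows that the factor involving $M$ is unnecessary. If one prefers a net with the size and accuracy specified in \cite[Lemma 6]{WZ}, that is, $k=(\sqrt M/(\eta\epsilon))^{m-1}$, then \eqref{eq:split} with $\epsilon=(\lambda\Gamma\log(T)/T)^{1/(m+1)}$ recovers the bound for that net as well.

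\subsection{Logarithmic Dependence on the Match Probability}

The following refinement is not needed for the results of \cite{WZ}. It addresses the dependence on $\eta$, whose relaxation was suggested there as future work.

\begin{cor}\label{cor:log}
Prop. \ref{prop:conf}, Theorem \ref{thm:finite}, Corollary \ref{cor:free} and Theorem \ref{thm:lip} remain true with $\sigma:=\log(e/\eta)$.
\end{cor}

The proof is in Appendix \ref{app:log}. When the samples are blocks of length $\ell$, one typically has $\eta=e^{-\kappa\ell}$ for some $\kappa>0$. With the width $w=2(1+\kappa\ell)$, the bound of Corollary \ref{cor:free} is then linear in $\ell$ rather than exponential.

\section{Summary and Future Directions}

We derived both regret theorems of \cite{WZ} from two elementary bounds on the logarithm, combined with the usual counting argument for optimistic algorithms. The exponent $m/(m+1)$ of the horizon in Theorem \ref{thm:lip} is the same as in \cite{WZ}, and is poor for large alphabets. Can the net be avoided altogether? The series \eqref{eq:series} shows that $\tilde b(Q)$ is convex in $Q$, a property that the LCB algorithm does not exploit. Algorithms based on convex optimization are therefore a natural next step.

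\appendices

\section{Proof of Prop. \ref{prop:conf}}\label{app:conf}

Let $J$ be the index and $B=\log J\ge0$ the cost. By \eqref{eq:eta}, $\P[J>1+z]\le(1-\eta)^{\lfloor1+z\rfloor}\le e^{-\eta z}$ for $z\ge0$. Thus $J$ is stochastically dominated by $1+Z/\eta$, where $Z$ is exponential with mean one. By \eqref{eq:sqrt}, $B^2$ is dominated by $\sigma^2Z$, and so
\begin{equation}
\E[B^{2j}]\le\sigma^{2j}j!,\qquad j=1,2,\ldots\label{eq:mom}
\end{equation}
Hence, for every real $s$,
\begin{equation}
\E\big[e^{s(B-\E B)}\big]\le\E[e^{sB}]\,\E[e^{-sB}]\le\big(\E[\cosh(sB)]\big)^2\le\Bigg(\sum_{j\ge0}\frac{(s\sigma)^{2j}j!}{(2j)!}\Bigg)^2\le e^{s^2\sigma^2}.
\end{equation}
The four steps use, in order, Jensen's inequality, $uv\le(\frac{u+v}2)^2$, \eqref{eq:mom}, and $(2j)!\ge2^j(j!)^2$. By independence and Markov's inequality, each of the two events $\pm(\hat b_n-\tilde b(Q))>r$ has probability at most $e^{n(s^2\sigma^2-sr)}$, for any $s>0$. For $r=2\sigma\sqrt{\log(1/\delta)/n}$ and $s=r/(2\sigma^2)$, this equals $\delta$. \hfill$\blacksquare$

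\section{Proof of Prop. \ref{prop:cont}}\label{app:cont}

Let $g(p):=\E[\log J]$, for $J$ geometric with parameter $p\in(0,1]$. Since $\log J=\sum_{1\le j<J}\log(1+1/j)$,
\begin{equation}
g(p)=\sum_{j\ge1}(1-p)^j\log\Big(1+\frac1j\Big).\label{eq:series}
\end{equation}
Differentiating this power series, and using $j\log(1+1/j)\le1$, we get
\begin{equation}
0\le-g'(p)\le\sum_{j\ge1}(1-p)^{j-1}=\frac1p.\label{eq:deriv}
\end{equation}
Therefore $p'\ge e^{-\epsilon}p$ implies $g(p')\le g(e^{-\epsilon}p)\le g(p)+\epsilon$. Apply this to $p=p(x,Q)$ and $p'=p(x,Q')$, and average over $x\sim P_X$. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:log}}\label{app:log}

The value of $\sigma$ enters the proofs only through \eqref{eq:mean} and \eqref{eq:mom}, and the former is clear for $\sigma=\log(e/\eta)$. As $1+Z/\eta\le(1+Z)/\eta$, \eqref{eq:sqrt} shows that $B$ is dominated by $\log(1/\eta)+\sqrt Z$. Minkowski's inequality then gives
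\begin{equation}
\big(\E[B^{2j}]\big)^{1/(2j)}\le\log(1/\eta)+(j!)^{1/(2j)}\le\log(e/\eta)\,(j!)^{1/(2j)},
\end{equation}
which is \eqref{eq:mom}. \hfill$\blacksquare$

\section{The Gap Ratio Must Be Held Fixed}\label{app:lambda}

This appendix only justifies our reading of \cite[Cor. 3 and Th. 7]{WZ}, and is not used in any proof. Take $\mathcal X=\mathcal Y=\{0,1\}$, the Hamming distortion, $d=0$ and $P_X(1)=\theta$. Fix any $k\ge3$ distinct actions in $\mathcal P^{(\eta)}$, and any $T\ge k$. The action with $Q(1)=q$ has mean cost $\theta g(q)+(1-\theta)g(1-q)$, where $g$ is strictly decreasing and strictly convex by \eqref{eq:series}.

The smallest $q$ is the unique optimal action at $\theta=0$, and the largest $q$ is the unique one at $\theta=1$. By continuity, two actions are simultaneously optimal at some $\theta_0\in(0,1)$, and by strict convexity no third action is. The difference between their costs is affine in $\theta$ and is not identically zero. So, as $\theta\to\theta_0$ with $\theta\ne\theta_0$, the smallest positive gap tends to zero and the largest gap has a positive limit. Thus $\lambda\to\infty$, and the two expressions with $\lambda$ in the denominator tend to zero. But the algorithm plays each action at least once, and so $\preg_T$ is at least the largest gap. The implied constants therefore cannot be independent of $\lambda$.

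\begin{thebibliography}{10}
\bibitem{ZR24} R. Zamir and K. Rose, ``Alternate learning and compression approaching $R(D)$,'' arXiv:2411.03054, 2024.
\bibitem{ZR01} R. Zamir and K. Rose, ``Natural type selection in adaptive lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, no. 1, 2001.
\bibitem{WZ} N. Weinberger and R. Zamir, ``Exploration-exploitation tradeoff in universal lossy compression,'' arXiv:2506.20261, 2025.
\bibitem{BC} S. Bubeck and N. Cesa-Bianchi, ``Regret analysis of stochastic and nonstochastic multi-armed bandit problems,'' \emph{Found. Trends Mach. Learn.}, vol. 5, no. 1, pp. 1--122, 2012.
\bibitem{Sli} A. Slivkins, ``Introduction to multi-armed bandits,'' \emph{Found. Trends Mach. Learn.}, vol. 12, no. 1--2, pp. 1--286, 2019.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{ACF} P. Auer, N. Cesa-Bianchi, and P. Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol. 47, pp. 235--256, 2002.
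\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.
\bibitem{Kle} R. Kleinberg, ``Nearly tight bounds for the continuum-armed bandit problem,'' in \emph{Advances in Neural Information Processing Systems 17}, 2004.
\bibitem{MS} N. Merhav and I. Sason, ``An integral representation of the logarithmic function with applications in information theory,'' \emph{Entropy}, vol. 22, no. 1, art. 51, 2020.
\end{thebibliography}

\end{document}
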